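# When Does Stability Imply Accuracy in Heterogeneous Mean-Field Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers $M$ interacting agents with $n$ states, independently sampled types, and transition rates that are uniformly bounded in $C^2$. Suppose the occupancy of the annealed mean-field model approaches equilibrium faster than every power of $t$, uniformly over initial conditions. Whether this guarantees an $O(1/M)$ steady-state mean-square error depends on how rare the slow agents are. Suppose that, with the field frozen at equilibrium, a randomly chosen agent forgets its initial state at least as fast as $\exp(-t^b)$. If $b>n/(2n+2)$, the error is $O(1/M)$. For every $n\ge3$ and $0<b<n/(2n+2)$, we construct such a model whose error decays more slowly than every power of $M$, although its occupancy converges at a stretched-exponential rate. The threshold comes from a quasianalyticity property of $n$-state Markov generators.

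### The Role of Generative AI

This manuscript, including its proofs, was produced by an AI system. It has not been independently refereed.

## 1 Introduction

The usual way to justify a steady-state mean-field approximation is to prove that the limiting dynamics are stable. For homogeneous agents, exponential stability gives a mean-square error of order $1/M$ [15], and there are corresponding bounds uniform in time [5]. For heterogeneous agents, Allmeier and Gast [1] proved finite-horizon bounds. Ying [16] obtained the $O(1/M)$ steady-state bound from three hypotheses: stability of every realized (quenched) system, robustness of its trajectories, and regularity of the equilibrium in the type distribution. Second-order refinements under stronger hypotheses appear in [17].

It is asserted in [16] that stability is not enough once agents are heterogeneous, but no example is given. We ask whether a rapidly stable heterogeneous model can really be inaccurate, and how much heterogeneity this takes. Our answer departs from [16, 17] in two respects.

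- **Assumed versus derived regularity.** We assume nothing about the quenched systems, the derivatives of the flow, the equilibrium map, or the spectrum of the linearized dynamics. The agents need not have a common spectral gap.

- **Sufficient conditions versus a threshold.** We locate the mixing exponent at which rapid stability stops implying accuracy. For $n\ge3$, the guarantee drops there from $O(1/M)$ to no polynomial rate at all.

### 1.1 Main Result

Let $\varepsilon(t)$ be the worst-case distance of the annealed occupancy from its equilibrium $x^*$ at time $t$. Let $\mu(t)$ be the population average of the total-variation memory that an agent retains after time $t$ when the field is frozen at $x^*$. Put
$$b_n=\frac{n}{2n+2}.$$
Under the boundedness and smoothness conditions A1–A3 below, we prove the following for the stationary occupancy $X(\infty)$.

1. If $\varepsilon$ decays faster than every power and $\mu(t)=O(e^{-t^b})$ for some $b>b_n$, then $\mathbb E\|X(\infty)-x^*\|^2=O(1/M)$.
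2. If the frozen agents are irreducible and $\varepsilon(t)=O(e^{-t^b})$ for some $b>b_n$, the same bound holds with no rate assumed for $\mu$. In particular, the rate $e^{-\sqrt t}$ suffices for every $n$.
3. For $n\ge3$, $0<b<b_n$ and $0<\beta<1$, there is a model with $\mu(t)=O(e^{-t^b})$ and $\varepsilon(t)=O(e^{-t^c})$ for some $c>0$, whose mean-square error is eventually at least $\exp(-(\log M)^\beta)$.

With finitely many types, each irreducible at $x^*$, the function $\mu$ decays exponentially. The failure in item 3 is therefore caused by heterogeneity.

The proofs concern the characteristic determinant of the linearized model. The eigenvalues of an $n$-state generator lie in a sector [8], so this determinant is holomorphic in a sector of opening $\pi(1+2/n)$. If $b>b_n$, it cannot vanish to infinite order at the vertex, and zeros of finite order would contradict rapid stability. If $b<b_n$, infinite-order vanishing becomes possible. Our example builds it up through feedback loops acting at smaller and smaller amplitudes.

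The closest precedent for the spectral step is Cormier [7]. He characterizes local exponential stability of McKean–Vlasov diffusions by such a determinant, assuming exponential mixing of the frozen process. Anomalous fluctuations of disordered mean-field models at critical points are studied in [6]. Nonlinear stabilization of linearly unstable maps in infinite dimensions appears in [9, 12], for nonlinearities of low regularity. Our construction borrows two ideas from control theory, nested saturations [14] and slow switching [11].

## 2 Models

### 2.1 Heterogeneous $M$-agent CTMC

Vectors are rows and $\|\cdot\|$ is the $\ell^1$ norm. Let $\Delta\subset\mathbb R^n$ be the probability simplex, with $n\ge2$, and let $\mathcal H$ be the space of vectors with coordinate sum zero. For each type $\theta$ and each $x\in\Delta$, let $Q(x;\theta)$ be a rate matrix, measurable in $\theta$.

The types $\theta_1,\dots,\theta_M$ are independent with law $\nu$. Agent $m$ has state $W_m(t)\in\{e_1,\dots,e_n\}$, and the occupancy is $X=M^{-1}\sum_mW_m$. Given the types, $W$ is an irreducible continuous-time Markov chain (CTMC) in which agent $m$ moves from $i$ to $j$ at total rate $Q_{ij}(X;\theta_m)$. Several agents may move together. Thus
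$$dW_m=W_mQ(X;\theta_m)\,dt+dN_m$$
for martingales $N_m$. This is the model of [16], with the drift extended linearly from the vertices of $\Delta$. Expectations are over both the types and the chain.

### 2.2 Heterogeneous Mean-Field Model

A *profile* is a measurable map from types to $\Delta$. The annealed model with initial profile $\hat w$ is
$$\dot w(t,\theta)=w(t,\theta)\,Q(x(t;\hat w);\theta),\qquad x(t;\hat w)=\int w(t,\theta)\,\nu(d\theta).$$
Fix $x^*\in\Delta$ and write $Q_\theta=Q(x^*;\theta)$. Define
$$\varepsilon(t)=\sup_{\hat w}\|x(t;\hat w)-x^*\|,\qquad d_\theta(t)=\tfrac12\max_{i,j}\|(e_i-e_j)e^{tQ_\theta}\|,\qquad \mu(t)=\int d_\theta(t)\,\nu(d\theta).$$
The number $d_\theta(t)$ is the operator norm of $e^{tQ_\theta}$ on $\mathcal H$. It is at most one, nonincreasing and submultiplicative.

## 3 Main Results

**Assumption 1.** The following conditions are in force in this section.

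- **A1 – Bounded rates.** The entries of $Q(x;\theta)$ are uniformly bounded.
- **A2 – Bounded jumps.** The number of agents moved by one transition is bounded independently of $M$ and the types.
- **A3 – Smoothness.** Each $Q(\cdot;\theta)$ is $C^2$, with first and second derivatives bounded uniformly in $\theta$.

The letters $C,c$ denote positive constants that may change from line to line. We record two preliminary facts.

First, let $A_m(s)$ be linear maps on $\mathcal H$ that depend only on $s$ and the types. The martingale isometry, A1, A2 and Cauchy–Schwarz give
$$\mathbb E\Big\|\frac1M\sum_m\int dN_m(s)A_m(s)\Big\|^2\le\frac C{M^2}\sum_m\mathbb E\int\|A_m(s)\|^2ds.\tag{1}$$

Second, suppose that $\varepsilon$ is integrable and $d_\theta(t)\to0$ for almost every $\theta$. Then $Q_\theta$ has a unique stationary law $\pi_\theta$, and
$$w(t,\theta)-\pi_\theta=(\hat w(\theta)-\pi_\theta)e^{tQ_\theta}+\int_0^tw(s,\theta)\big[Q(x(s);\theta)-Q_\theta\big]e^{(t-s)Q_\theta}ds.\tag{2}$$
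Letting $t\to\infty$ gives $x^*=\int\pi_\theta\,d\nu$, so $\pi$ is an equilibrium profile. By Gronwall's inequality,
$$\|x(t;\hat w)-x^*\|\le\min\Big\{\varepsilon(t),\ e^{Ct}\int\|\hat w-\pi\|\,d\nu\Big\}.\tag{3}$$

**Theorem 1 (Accuracy above the threshold).** *Assume A1–A3. Suppose $\varepsilon(t)=O(t^{-p})$ for every $p$, and $\mu(t)=O(e^{-t^b})$ for some $b>b_n$. Then*
$$\mathbb E\|X(\infty)-x^*\|^2=O(1/M).$$

**Proof.** We may assume $b<1$. Let $Q_\theta'[v]$ be the derivative of $Q(\cdot;\theta)$ at $x^*$ in direction $v$. Define operators on $\mathcal H$ by
$$vB_\theta=\pi_\theta Q'_\theta[v],\qquad K(t)=\int B_\theta e^{tQ_\theta}d\nu,\qquad D(s)=I-\widehat K(s),$$
where a wide hat denotes the Laplace transform. Note that $\|K(t)\|\le C\mu(t)$.

*Step 1: On the imaginary axis, $\det D$ has finitely many zeros, all of finite order.*

Put $\kappa=b/(1-b)$, so that $\kappa>n/(n+2)$. Choose $\vartheta\in(\pi/2,\pi/2+\pi/n)$ with $\kappa\vartheta>\pi/2$, and let $\Sigma=\{s\ne0:|\arg s|<\vartheta\}$.

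Let $Q$ be any $n\times n$ rate matrix. By the Dmitriev–Dynkin theorem [8], every nonzero eigenvalue $\lambda$ of $-Q$ satisfies $|\arg\lambda|\le\pi/2-\pi/n$. Hence $|s+\lambda|\ge c(|s|+|\lambda|)$ on $\Sigma$, and $|\det(s-Q)|\ge c^n\det(|s|-Q)$.

By the matrix-forest theorem [4], the entries of the adjugate of $s-Q$ are polynomials in $s$ with nonnegative coefficients. Therefore $(s-Q)^{-1}$ is bounded entrywise in modulus by $c^{-n}(|s|-Q)^{-1}$. This gives $\|s(s-Q)^{-1}\|\le C$ on $\Sigma$, uniformly in $Q$.

It follows that $\widehat K(s)=\int B_\theta(s-Q_\theta)^{-1}d\nu$ is holomorphic on $\Sigma$ and is $O(1/|s|)$. On the complexification of $\mathcal H$,
$$j!\,(s-Q_\theta)^{-j-1}=\Big(\int_0^\infty t^je^{tQ_\theta}dt\Big)\big(I-s(s-Q_\theta)^{-1}\big)^{j+1}.$$
Consequently
$$\|\widehat K^{(j)}(s)\|\le C^{j+1}\int_0^\infty t^j\mu(t)\,dt\le C^{j+1}(j!)^{1/b}.$$
By Leibniz's rule, the derivatives of $\det D$ satisfy bounds of the same form. In particular, they have limits at $0$. If all these limits vanished, Taylor's formula would give
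$$|\det D(s)|\le\inf_jC^{j+1}(j!)^{1/\kappa}|s|^j\le C\exp(-c|s|^{-\kappa}).$$
Watson's lemma [2] says that a holomorphic function with this bound on a sector of opening greater than $\pi/\kappa$ is identically zero. This contradicts $\det D(s)\to1$ at infinity. So $\det D$ vanishes to at most finite order at $0$. The rest of the imaginary axis lies inside $\Sigma$, which proves the claim.

Thus there are a finite set $Z\subset\mathbb R$ and an integer $a\ge1$ such that, for small $h>0$,
$$\|D(\mathrm i\omega)^{-1}\|\le Ch^{-a}\quad\text{whenever }\operatorname{dist}(\omega,Z)\ge h.\tag{4}$$

*Step 2: $\det D$ has no zero with $\operatorname{Re}s\ge0$.*

Suppose $s_0$ is such a zero. Choose a nonzero linear functional $\phi$ with $\phi(vD(s_0))=0$ for all $v$. For a bounded $\mathcal H$-valued function $y$ of the type, put $f_y(t)=\int y(\theta)e^{tQ_\theta}d\nu$.

The complex choice $y(\theta)=v(s_0-Q_\theta)$ gives $\widehat f_y(s_0)=v$. Every bounded $y$ is a linear combination of functions $\hat w-\pi$ with $\hat w$ a profile. Hence some $y=\hat w-\pi$ has $\phi(\widehat f_y(s_0))\neq0$.

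For small $\delta>0$, let $\xi(t)=x(t;\pi+\delta y)-x^*$ and $\rho=\|\xi\|_{L^1}$. By (3), $\rho\to0$ as $\delta\to0$. By (2), $\|w(t,\theta)-\pi_\theta\|\le C(\delta+\rho)$. Integrating (2) over types and expanding $Q$ gives
$$\xi-\xi*K=\delta f_y+R,\qquad\|R(t)\|\le C(\delta+\rho)\,(\mu*\|\xi\|)(t).\tag{5}$$
Take transforms at $s_0$ and apply $\phi$. This yields $\delta\le C(\delta+\rho)\rho$, so $0<\delta\le C\rho^2$ for small $\delta$. The function $\delta f_y+R$ is therefore $O(\rho^2)$ in both $L^1$ and $L^2$.

Set $h=\rho^{1/(2a)}$. By (4), (5) and Plancherel's theorem, $\widehat\xi(\mathrm i\omega)$ is $O(\rho^{3/2})$ in both $L^2$ and $L^\infty$ on the set $\operatorname{dist}(\omega,Z)\ge h$. Since $\|\xi\|\le\varepsilon$, each derivative of $\widehat\xi(\mathrm i\omega)$ is bounded uniformly in $\delta$. If $\operatorname{dist}(\omega,Z)<h$, a finite difference of order $3a$ and step $2h$ gives
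$$\|\widehat\xi(\mathrm i\omega)\|\le2^{3a}\max_{1\le l\le3a}\|\widehat\xi(\mathrm i(\omega+2lh))\|+Ch^{3a}\le C\rho^{3/2}.$$
Hence $\|\xi\|_{L^2}\le C\rho^{3/2}$. With $T=\rho^{-1/2}$, we obtain
$$\rho\le\sqrt T\,\|\xi\|_{L^2}+\int_T^\infty\varepsilon(t)\,dt\le C\rho^{5/4}.$$
This is impossible as $\rho\downarrow0$.

*Step 3: For each $r>0$, $\ \mathbb P(\|X(\infty)-x^*\|>r)=O(1/M)$.*

Choose $T$ with $\varepsilon(T)\le r/2$. Given $r'>0$, Arzelà–Ascoli provides a finite partition of the types into cells $E$, on each of which $Q(\cdot;\theta)$ varies by at most $r'$ in the uniform norm. Start the chain in stationarity. On each cell, let $\hat w$ be the average of $W_m(0)$ over the agents in that cell, or any value if there are none.

Compare $M^{-1}\sum_{\theta_m\in E}W_m(t)$ with $\int_Ew(t,\theta)\,d\nu$ and sum over cells. Gronwall's inequality gives
$$\|X(T)-x(T;\hat w)\|\le C_T\Big(r'+\sum_E|\nu_M(E)-\nu(E)|+\sum_E\sup_{t\le T}\Big\|\frac1M\sum_{\theta_m\in E}N_m(t)\Big\|\Big).$$
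Here $\nu_M$ is the empirical type distribution, $N_m(0)=0$, and $C_T$ does not depend on the partition. Take $r'=r/(4C_T)$. By independence of the types, (1) and Doob's inequality, both sums have second moment $O(1/M)$. Chebyshev's inequality proves the claim.

*Step 4: The mean-square bound.*

Use a stationary chain on the whole time line, and now put $\xi=X-x^*$. Write $[\,\cdot\,]_q$ for the $L^q(\mathbb P)$ norm, and abbreviate subscripts $\theta_m$ to $m$. We have $W_m-\pi_m=V_m+Y_m$, where
$$V_m(t)=\int_{-\infty}^tdN_m(s)\,e^{(t-s)Q_m},\qquad Y_m(t)=\int_{-\infty}^tW_m(s)\big[Q(X(s);\theta_m)-Q_m\big]e^{(t-s)Q_m}ds.$$
In particular, $\|Y_m\|\le C\,d_m*\|\xi\|$. Substitute
$$W_m\big[Q(X;\theta_m)-Q_m\big]=\xi B_m+V_mQ'_m[\xi]+Y_mQ'_m[\xi]+O(\|\xi\|^2)$$
into the formula for $Y_m$, and average over $m$. Let $K_M,\mu_M$ be the empirical versions of $K,\mu$. Then $\xi=\xi*K+R$, with
$$R=\Big(\frac1M\sum_m\pi_m-x^*\Big)+\frac1M\sum_mV_m+\xi*(K_M-K)+R_V+R_Y.$$
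Here $R_V$ comes from the terms $V_mQ_m'[\xi]$, and $R_Y$ from the last two terms of the expansion.

Independence of the types gives
$$[K_M(u)-K(u)]_2+[\mu_M(u)-\mu(u)]_2\le C\sqrt{\mu(u)/M}.\tag{6}$$
By independence, (1), (6) and $\|\xi\|\le2$, the first three terms of $R$ have $L^2(\mathbb P)$ norm $O(M^{-1/2})$.

For $R_V$, expand $\xi$ in a basis of $\mathcal H$, bound its coordinates by a constant, and apply (1). Since $d_\theta(u)d_\theta(v)\le d_\theta(u\vee v)$,
$$[R_V]_2\le\frac C{\sqrt M}\int_0^\infty\Big(\int_0^\infty\mu(u\vee v)\,dv\Big)^{1/2}du\le\frac C{\sqrt M}.$$
Also,
$$\|R_Y(t)\|\le C\int_0^\infty\mu_M(u)\|\xi(t-u)\|^2du+C\int_0^\infty\!\!\int_0^\infty\mu_M(u\vee v)\|\xi(t-u)\|\,\|\xi(t-u-v)\|\,du\,dv.$$
Replacing $\mu_M$ by $\mu$ with the help of (6) gives $[R_Y]_2\le C[\xi]_4^2+CM^{-1/2}$.

The Paley–Wiener theorem [10, Chapter 2, Theorem 4.1] states that an integrable matrix kernel $K$ has an integrable resolvent if $\det(I-\widehat K)$ has no zero in the closed right half-plane. Step 2 verifies this condition. Since $\xi$ is bounded and stationary, $[\xi]_2\le C[R]_2$. Therefore, for every $r>0$,
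$$[\xi]_2\le CM^{-1/2}+C[\xi]_4^2\le CM^{-1/2}+Cr[\xi]_2+4C\,\mathbb P(\|\xi\|>r)^{1/2}.$$
Choose $r$ with $Cr\le1/2$ and apply Step 3. ∎

The next theorem removes the hypothesis on $\mu$ when the occupancy converges fast enough.

**Theorem 2 (Accuracy from stability alone).** *Assume A1–A3, and suppose $Q_\theta$ is irreducible for almost every $\theta$. If $\varepsilon(t)=O(e^{-t^b})$ for some $b>b_n$, then $\mathbb E\|X(\infty)-x^*\|^2=O(1/M)$.*

**Proof.** Fix $b'\in(b_n,\min\{b,1\})$. By Theorem 1, it suffices to show $\mu(t)=O(e^{-t^{b'}})$.

Let $E_T=\{\theta:d_\theta(T)>1/2\}$. Then $\nu(E_T)\to0$ as $T\to\infty$, and $d_\theta(t)\le2^{1-t/T}$ outside $E_T$.

Fix $t$, and let $o_l(\theta)$ be the difference between the largest and smallest entries of column $l$ of $e^{tQ_\theta}$. Since $d_\theta(t)\le\frac12\sum_lo_l(\theta)$, some $l$ satisfies $\int_{E_T}o_l\,d\nu\ge\frac2n\int_{E_T}d_\theta(t)\,d\nu$. Consider two profiles that equal $\pi$ outside $E_T$. On $E_T$, one is concentrated on a row maximizing column $l$, and the other on a row minimizing it. By (3), both trajectories satisfy
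$$\|x(s)-x^*\|\le\varepsilon_T(s):=\min\{\varepsilon(s),2\nu(E_T)e^{Cs}\}.$$
Integrate (2) over types for the two profiles and subtract. This gives
$$\mu(t)\le2^{1-t/T}+C\varepsilon(t)+C(\mu*\varepsilon_T)(t),$$
with $C$ independent of $T$. By dominated convergence, we can fix $T$ so that $C\int_0^\infty e^{s^{b'}}\varepsilon_T(s)\,ds\le1/2$. Let $m(t)=\sup_{s\le t}e^{s^{b'}}\mu(s)$. Subadditivity of $s\mapsto s^{b'}$ gives $m(t)\le C_T+m(t)/2$, so $m$ is bounded. ∎

**Theorem 3 (Failure below the threshold).** *Let $n\ge3$, $0<b<b_n$ and $0<\beta<1$. There is a model satisfying A1–A3, with nonatomic $\nu$, single-agent jumps and strictly positive transition rates, such that*
$$\mu(t)=O(e^{-t^b}),\qquad\varepsilon(t)=O(e^{-t^c})\ \text{ for some }c>0,$$
*and, for all sufficiently large $M$,*
$$\mathbb E\|X(\infty)-x^*\|^2\ge\exp\big(-(\log M)^\beta\big).$$
*Here $x^*$ is the uniform distribution, and it is the stationary law of every $Q_\theta$.*

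In this model $x^*$ is an exact equilibrium of every quenched system. We claim stability only for the annealed system. The proof is given in the next section.

## 4 Sharpness: A Heterogeneous Cycle Model

Choose $\kappa$ with $b/(1-b)<\kappa<n/(n+2)$. Then choose $\alpha\in(0,\pi/2-\pi/n)$ so that $\vartheta:=\pi-\alpha$ satisfies $\kappa\vartheta<\pi/2$.

### 4.1 Agents and Filters

Label the states by $\mathbb Z/n\mathbb Z$. Put $\zeta=e^{2\pi\mathrm i/n}$ and $z(w)=\sum_lw_l\zeta^l$. The numbers $1-\zeta^{\pm1}$ have arguments $\mp(\pi/2-\pi/n)$. So there is $c_0\in(0,1)$ such that every $\lambda$ with $|\arg\lambda|\le\alpha$ can be written as
$$\lambda=c_0|\lambda|+a_+(1-\zeta)+a_-(1-\zeta^{-1}),\qquad0\le a_\pm\le C|\lambda|.$$

An agent is specified by such a $\lambda$, with $0<|\lambda|\le2$, and a complex function $v$ of $z(x)$, with $|v|\le1/4$. It steps by $\pm1$ at rates $a_\pm$. At rate $c_0|\lambda|$, it redraws its state from the law
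$$l\mapsto\frac{1+2\operatorname{Re}(v\zeta^{-l})}n.$$
All its transition rates lie between $c|\lambda|$ and $C|\lambda|$. Since $n\ge3$,
$$z\big(wQ(x;\theta)\big)=-\lambda z(w)+c_0|\lambda|\,v(z(x)).\tag{7}$$
This expression has modulus at most $3$.

Put $\bar\mu(t)=\int e^{-c_0|\lambda|t}d\nu$. Coupling the redraws gives $\mu\le\bar\mu$. The Fourier modes of $w$ other than $0,\pm1$ are unforced and decay at rate at least $c_0|\lambda|$. Thus, with $x^*$ uniform,
$$\|x(t)-x^*\|\le C\big(|z(x(t))|+\bar\mu(t)\big).\tag{8}$$

We identify a measure $F$ on $[0,\infty)$ with its Laplace transform $F(s)$, so that products correspond to convolutions. The norms $|F|_\sigma=\int e^{\sigma t}|F|(dt)$ are submultiplicative.

Let $\delta=(1/\kappa-1)/2$. For $j\ge1$, define $T_j=j^{1/\kappa}$, $\tau_j=j^\delta$, and
$$\varphi_j(s)=\exp\Big(1-\sqrt{\frac{1+\tau_js}{1+s}}\Big),\qquad p_j(s)=\frac{\varphi_j(s)}{1+T_js},\qquad P_j=\exp\Big(-\frac1{100}\sum_{i\le j}p_i\Big),$$
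with $P_0=1$. Let $\Gamma_j$ be the boundary of the region $\{\lambda:1/(2T_j)\le|\lambda|\le2,\ |\arg\lambda|\le\alpha\}$.

Suppose $F$ is holomorphic outside $[-1,-1/T_j]$ and vanishes at infinity, as $p_j$ does. By Cauchy's formula, its density is
$$\check F(t)=\int_{\Gamma_j}e^{-\lambda t}\,m_F(d\lambda),\qquad|m_F|(d\lambda)=\frac{|F(-\lambda)|}{2\pi}|d\lambda|,\tag{9}$$
for a complex measure $m_F$. Together with (7), this will let a population of agents realize the filter $F$.

**Lemma 1 (Filter estimates).** *There are $c_1>0$ and $\eta\in(0,1)$ such that the following hold for all $j$.*

*(i) $p_j$ is a probability density with mean at most $2T_j$, and $|p_j|_\sigma\le6$ for $0\le\sigma\le1/(2T_j)$.*

*(ii) $|P_j/P_i|_0\le CjT_j$ for $0\le i\le j$.*

*(iii) If $-s\in\Gamma_j$, then $|p_i(s)|\le C$ for $i\le j$, and*
$$|P_{j-1}(s)|\le Ce^{-2c_1|s|^{-\kappa}},\qquad|p_j(s)P_{j-1}(s)|\le Ce^{-j^\eta-c_1|s|^{-\kappa}}.$$

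**Proof.** (i) The function $-\log\varphi_j(s)=\sqrt{1+(\tau_j-1)s/(1+s)}-1$ is a composition of Bernstein functions and vanishes at $0$. Hence $\varphi_j$ is the transform of a probability measure [13], whose mean is $(\tau_j-1)/2$. The transform of a positive measure converges up to its first real singularity. Therefore $|p_j|_\sigma=p_j(-\sigma)\le2e$.

For the other parts, let $i\le j$ and suppose that $s$ is imaginary or $-s\in\Gamma_j$. Then $|1+T_is|\ge c\max\{1,T_i|s|\}$, and in particular $|1+s|\ge c$. Also $|\varphi_i|\le e$ and $|\varphi_i-1|\le e\tau_i|s|/|1+s|$. It follows that $|p_i|\le C$ and
$$\sum_{i\le j}\Big|p_i(s)-\frac1{1+T_is}\Big|\le C\sum_i\frac{\tau_i}{T_i}=C\sum_ii^{-1-\delta}\le C.\tag{10}$$

(ii) On the imaginary axis, each $1/(1+T_ls)$ has nonnegative real part, so (10) gives $|P_j/P_i|\le C$. There we also have $|p_l|\le1/|1+s|$ and $|p_l'|\le2T_l/|1+s|$. Hence $G=P_j/P_i-1$ satisfies $|G|+|G'|\le CjT_j/|1+s|$. Cauchy–Schwarz and Plancherel give $|G|_0\le C\|(1+t)\check G\|_{L^2}\le CjT_j$.

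(iii) By (10), the bound on $P_{j-1}$ follows from
$$\operatorname{Re}\sum_{i<j}\frac1{1+T_is}\ge c|s|^{-\kappa}-C.$$
On the outer arc of $\Gamma_j$, the sum is bounded. On the inner arc, each term has real part at least $2/3$, and $|s|^{-\kappa}=2^\kappa j$. On the two rays, put $\psi(v)=\operatorname{Re}(1+v^{1/\kappa}e^{\mathrm i\vartheta})^{-1}$. This function has bounded variation, so the real part of the sum equals
$$\sum_{i<j}\psi(i|s|^\kappa)=|s|^{-\kappa}\int_0^{j|s|^\kappa}\psi(v)\,dv+O(1).$$
The upper limit is at least $1/2$. The function $\psi$ is positive on $[0,1]$ and changes sign once. Moreover,
$$\int_0^\infty\psi(v)\,dv=\frac{\pi\kappa\cos(\kappa\vartheta)}{\sin(\pi\kappa)}>0.$$
So the truncated integral is at least $\min\{\int_0^{1/2}\psi,\int_0^\infty\psi\}>0$, as required.

On the rays and the outer arc, $(1+\tau_js)/(1+s)$ has argument in $[-\vartheta,\vartheta]$ and modulus at least $c\tau_j|s|$. On the inner arc, $\tau_j|s|\le1$. Thus $|p_j(s)|\le C\exp(-c\sqrt{\tau_j|s|})$ on the whole contour. Splitting at $|s|=\tau_j^{-1/2}$ shows that $c_1|s|^{-\kappa}+c\sqrt{\tau_j|s|}\ge j^\eta-C$ for small $\eta$. This gives the last bound. ∎

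### 4.2 The Population and Its Mean-Field Model

Write $z(x)=y_0+\mathrm iy_1$, and call $y_0,y_1$ the two *channels*. We add feedback in stages. At each stage, one channel receives many gated feedback loops. The other channel carries a timer that closes the gates when the first channel is large, and then reopens them slowly. The channels exchange roles at each stage.

Put $B=8+2/\kappa$ and $\gamma=\beta\eta/5$. For a large integer $J$, let $J_{-1}=J_0=0$ and, for $k\ge1$,
$$J_k=J^{2^k},\qquad\ell_k=J_k^{-B},\qquad r_k=\exp(-J_k^\gamma),\qquad a_k=\ell_kr_k^4/48.$$
Unless stated otherwise, constants in Sections 4.2 and 4.3 do not depend on $J$ or $k$. We take $J$ large enough that the comparisons below between powers and exponentials of $J_k$ hold for all $k\ge1$.

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix a smooth $1$-Lipschitz function $\operatorname{sat}$, bounded by $2$ and equal to the identity on $[-1,1]$. Put $\operatorname{sat}_k(y)=r_k\operatorname{sat}(y/r_k)$.

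A *module* consists of a filter $F$, an input function $g(y_0,y_1)$ and an index $j$. Each channel has an ordered list of modules and a current *symbol* $D(s)$, initially equal to $1$. At stage $k$, write $y$ for the channel $y_{k\bmod2}$ and $u$ for the other channel. Append the following modules.

- **(a) Memory, on channel $u$.** Let $j=J_{k-1}+1$ and $q_k=p_j/p_j(-\ell_k)$. Take $F=Dq_k$ and $g=\operatorname{sat}_k(u)$. Replace the symbol by $D(1-q_k)$.

- **(b) Timer, on channel $u$.** With the same index and the updated symbol, take
$$F=D\,\frac{\ell_k}{s+\ell_k},\qquad g=r_k^3\,\chi\big(4|y|/r_k-1\big).$$
The symbol is unchanged.

- **(c) Gates, on channel $y$.** For $j=J_{k-2}+1,\dots,J_k$ in turn, take
$$F=D\,(1-e^{-p_j/100}),\qquad g=\chi\big(J_k(2-u/a_k)-j+1\big)\operatorname{sat}_k(y),$$
and replace the symbol by $De^{-p_j/100}$.

A gate is *open* when its factor $\chi$ equals $1$, and *closed* when it equals $0$. All gates of stage $k$ are open for $u\le a_k$ and closed for $u\ge2a_k$.

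The pole of the timer at $-\ell_k$ is cancelled by the zero of $1-q_k$. Hence every module with index $j$ has the representation (9). The symbol entering its definition is $P_{j-1}$ times at most $k$ factors $1-q_{k'}$, each with index at most $j$. By Lemma 1(iii), for $\lambda\in\Gamma_j$,
$$|F(-\lambda)|\le C^ke^{-c_1|\lambda|^{-\kappa}}\times\begin{cases}e^{-j^\eta}&\text{for (a) and (c)},\\1&\text{for (b)}.\end{cases}\tag{11}$$

**Lemma 2 (Realization).** *There is a population satisfying A1–A3, with nonatomic $\nu$, single-agent jumps and $\bar\mu(t)\le Ce^{-t^b}$, such that every mean-field trajectory satisfies*
$$y_\iota=f_\iota+\sum_{\text{modules on channel }\iota}F*g,\qquad|f_\iota(t)|\le\bar\mu(t),\qquad\iota=0,1.\tag{12}$$
*Here each $g$ is evaluated along the trajectory.*

**Proof.** At stage $k$, every input satisfies $\|g\|_\infty\le2r_k$. Also $\|g\|_{C^2}\le r_k^{-9}$ for (a) and (c), and $\|g\|_{C^2}\le Cr_k$ for (b). Put $\omega_g=\|g\|_\infty+r_2^{10}\|g\|_{C^2}$.

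For $k\le2$, we have $\omega_g\le Cr_k$. For $k\ge3$, every index of stage $k$ exceeds $J_k^{1/4}$, so $e^{-j^\eta}\le r_k^{10}$. In all cases, (11) gives
$$\omega_g|F(-\lambda)|\le C^kr_k\,e^{-c_1|\lambda|^{-\kappa}}.\tag{13}$$

For a module with index $j$ on channel $\iota$, introduce types $\lambda\in\Gamma_j$ with
$$\nu(d\lambda)=\frac{4\omega_g}{c_0|\lambda|}\,|m_F|(d\lambda),\qquad v=\mathrm i^\iota\,\frac{dm_F}{d|m_F|}(\lambda)\,\frac g{4\omega_g}.$$
Then $|v|\le1/4$ and $\|v\|_{C^2}\le r_2^{-10}$. With single-agent jumps, A1–A3 hold, the bound in A3 depending on $J$.

By (13), each module of stage $k$ has mass at most $\sqrt{r_k}$. The total mass is at most $\sum_k(J_k+2)\sqrt{r_k}<1/2$. Give the remaining mass to types with $v=0$ and $\lambda$ uniform on $[1,2]$. Since $\kappa/(1+\kappa)>b$, (13) also gives
$$\bar\mu(t)\le e^{-c_0t}+C\sup_{\rho>0}\rho^{-1}e^{-c_0\rho t-c_1\rho^{-\kappa}}\le Ce^{-t^b}.$$
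Finally, solve the linear equation for $z(w(t,\theta))$ given by (7), integrate over types, and use (9). This gives (12). ∎

Every $g$ vanishes at the origin, so the uniform law is stationary for every $Q_\theta$.

### 4.3 Verifying Stability

For a memory or gate module, let $g^0$ be the variable of its own channel. For a timer, let $g^0=0$. When $|y_0|,|y_1|\le a_k$, every module of stages $1,\dots,k$ has $g=g^0$.

Cut the list of channel $\iota$ at any position, and let $D$ be the symbol there. Then $1-D$ is the sum of the memory and gate filters before the cut. Thus (12) can be rewritten as
$$y_\iota=\frac1D*f_\iota+\sum_{\text{before}}\frac FD*(g-g^0)+\sum_{\text{after}}\frac FD*g.\tag{14}$$
Each $F/D$ is either a difference of two ratios of symbols, or one such ratio times a factor $\ell_{k'}/(s+\ell_{k'})$. We need two estimates for cuts within stage $k$ or at either end of it.

*Later stages.* Lemma 1(ii) and $|1-q_{k'}|_0\le2$ give
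$$\sum_{\text{stages }k'>k}|F/D|_0\,\|g\|_\infty\le\sum_{k'>k}C\,2^{k'}J_{k'}^{2+1/\kappa}r_{k'}\le a_k^2.\tag{15}$$

*Forgetting.* By Cauchy–Schwarz, $p_j(-\ell_k/2)^2\le p_j(-\ell_k)$. Also $p_j(-\ell_k)\ge1/(1-\ell_k)$. Hence
$$|q_k|_{\ell_k/2}\le1-\ell_k/2.\tag{16}$$
At stage $k$, use $\sigma=\ell_k/2$ on channel $u$ and $\sigma=\sqrt{\ell_k}/2$ on channel $y$. In both cases, $\sigma\le1/(2T_{J_k+1})$, and $\sigma\le\ell_{k'}/2$ for every memory module of a stage $k'\le k$ on that channel.

A ratio of symbols up to stage $k$ has at most $J_k$ factors $e^{\pm p_j/100}$, each of $\sigma$-norm at most $e^{0.06}$. Its other factors $(1-q_{k'})^{\pm1}$ have $\sigma$-norm at most $2/\ell_{k'}$. So all modules of stages at most $k$ satisfy
$$|1/D|_\sigma,\quad|F/D|_\sigma,\quad|F|_\sigma\ \le\ e^{J_k}.\tag{17}$$

Put $A=e^{2J_k}$, and let $t\ge t'\ge J_k^{2/b}$. Consider the term $(1/D)*f_\iota$ in (14), together with any terms of stages at most $k$ whose input, $g-g^0$ or $g$ as appropriate, vanishes on $[t',t]$. There are at most $2J_k$ such modules, and $e^{J_k}\bar\mu(t')\le a_k^2$. Splitting $f_\iota$ at time $t'$ and using (17), the total size of these terms at time $t$ is at most
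$$a_k^2+Ae^{-\sigma(t-t')}.\tag{18}$$

**Lemma 3 (Comparison).** *Let $q$ be a nonnegative kernel with $|q|_\sigma\le1-\rho$, where $\sigma\ge0$ and $0<\rho\le1$. Let $v\ge0$ be a function bounded by $A$, and put $\Phi(t)=E+Ae^{-\sigma(t-t')}$ with $E\ge0$. If $v\le q*v+\Phi$ on $[t',t'']$, then $v\le\Phi/\rho$ on that interval.*

**Proof.** We have $v\le\Phi$ on $[0,t']$ and $q*\Phi\le(1-\rho)\Phi$. Hence $S=\sup_{[0,t'']}v/\Phi$ satisfies $S\le(1-\rho)S+1$. ∎

**Lemma 4 (Occupancy stability).** *Let $B'=B+3+2/b$ and $t_k=J_k^{B'}$. Every mean-field trajectory satisfies $|y_0(t)|,|y_1(t)|\le a_k$ for all $k\ge1$ and $t\ge t_k$. Consequently, $\varepsilon(t)=O(e^{-t^c})$ for some $c>0$.*

**Proof.** We use induction on $k$, with $t_0=0$. By the induction hypothesis, all modules of earlier stages have $g=g^0$ after time $t_{k-1}$. Put $s_0=t_{k-1}+J_k^{2/b}$ and $h=a_k/J_k$.

*Step 1: Channel $u$ follows the timer.* Define $U$ by
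$$\dot U=\ell_k\big(r_k^3\chi(4|y|/r_k-1)-U\big),\qquad U(0)=0.$$
Then $0\le U\le r_k^3$. Cut the list of $u$ just before module (a) of stage $k$. Equation (14) becomes
$$u=R_1+q_k*\operatorname{sat}_k(u)+(1-q_k)*(U+R_2).$$
Here $R_1$ is bounded by (18) with $t'=s_0$, and $|R_2|\le a_k^2$ by (15).

Let $d=u-U-R_2$. Since $|U+R_2|\le r_k$, we have $|\operatorname{sat}_k(u)-U-R_2|\le|d|$. Therefore $|d|\le q_k*|d|+|R_1|$. By (16) and Lemma 3, for $t\ge s_1:=s_0+J_k^2/\ell_k$,
$$|u(t)-U(t)|\le5a_k^2/\ell_k\le h/2.\tag{19}$$

Suppose $|y(t)|\ge r_k$ at some $t\ge s_1$. Since $|\dot y|\le3$, we have $|y|\ge r_k/2$ on $[t-r_k/6,t]$. Hence
$$U(t)\ge r_k^3(1-e^{-\ell_kr_k/6})\ge4a_k,$$
and all gates of stage $k$ are closed at time $t$. So after $s_1$, an open gate of stage $k$ always has $g=y$.

*Step 2: Channel $y$ is small when the timer varies little.* Let $\sigma=\sqrt{\ell_k}/2$, $L_k=J_k^2/\sigma$ and $V=\min\{U,3a_k\}$. Call a time $t\ge s_1+L_k$ *calm* if the oscillation of $V$ on $[t-L_k,t]$ is at most $h$.

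On such a window, (19) shows that $\min\{u,3a_k\}$ stays in an interval of length $2h$. We can therefore cut the gates of stage $k$ so that, throughout the window, those before the cut are open and all but the first three after it are closed.

Let $q$ be the sum of the absolute values of the kernels $F/D$ of these at most three gates. Lemma 1(i) gives $|q|_\sigma\le3e^{0.12}(e^{0.06}-1)<1/2$. Their inputs satisfy $|g|\le|y|$ at all times. By (14), (15) and (18),
$$|y(s)|\le(q*|y|)(s)+2a_k^2+Ae^{-\sigma(s-t+L_k)},\qquad s\in[t-L_k,t].$$
Lemma 3 now gives, at every calm time,
$$|y(t)|\le4a_k^2+2Ae^{-J_k^2}\le a_k.\tag{20}$$

*Step 3: Eventually every time is calm.* We have $\dot V\ge-3a_k\ell_k$ almost everywhere. So the downward variation of $V$ on a window of length $L_k$ is at most $6a_kJ_k^{2-B/2}\le h/8$.

Over $12J_k$ consecutive windows starting at $s_1$, the total variation of $V$ is therefore at most $3a_k+3J_kh=6J_kh$. One of these windows has total variation at most $h/2$. Let $s_2$ be its right endpoint, which is calm.

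Suppose there is a first time $t^*>s_2$ with $|y(t^*)|=r_k/4$. Until $t^*$, the timer receives no input and $V$ is nonincreasing. Every window ending in $[s_2,t^*]$ then has variation at most $h/2+h/8$. So $t^*$ is calm, which contradicts (20).

Hence the timer receives no input after $s_2$. The same variation bound shows that all later times are calm, so $|y|\le a_k$ after $s_2$. Moreover, $U(t)\le e^{-\ell_k(t-s_2)}$. By (19), $|u(t)|\le a_k$ for $t\ge s_2+J_k/\ell_k$. This time is at most
$$t_{k-1}+J_k^{2/b}+J_k^{B+2}+24J_k^{3+B/2}+J_k^{B+1}\le t_k,$$
which completes the induction.

For $t_k\le t\le t_{k+1}=J_k^{2B'}$, we have $a_k\le\exp(-t^{\gamma/(2B')})$. The bound on $\varepsilon$ follows from (8). ∎

### 4.4 The Steady-State Error

We now fix $J$ and allow constants to depend on it.

**Lemma 5 (Error lower bound).** *For all large $M$, $\ \mathbb E|z(X(\infty))|^2\ge\exp(-(\log M)^\beta)$.*

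**Proof.** Suppose that $e_M:=\mathbb E|z(X(\infty))|^2<\exp(-(\log M)^\beta)$ along a sequence $M\to\infty$. Take a stationary chain on the whole time line, and write $z(X)=y_0+\mathrm iy_1$. We will derive incompatible upper and lower bounds on a filtered version of the noise.

Solving the equation for each $z(W_m)$ and averaging gives
$$y_0=\sum_{\text{channel }0}F*g+S+\mathcal N,\qquad\mathcal N(t)=\frac1M\sum_m\operatorname{Re}\int_{-\infty}^te^{-\lambda_m(t-s)}\,dz(N_m(s)).\tag{21}$$
Here $S=\operatorname{Re}\sum\mathrm i^\iota(F^M-F)*g$, summed over all modules, and $F^M$ is the filter realized by the sampled agents of a module.

The density of $F^M$ is an average of $M$ independent terms with mean $\check F$. If $\nu_F$ is the mass of the module, Cauchy–Schwarz gives
$$\omega_g\big(\mathbb E|\check F^M(t)-\check F(t)|^2\big)^{1/2}\le M^{-1/2}\,\nu_F^{1/4}\,\bar\mu(t)^{1/4}.$$
We also have $|g|\le C\omega_g|z|$ and $\sum\nu_F^{1/4}<\infty$. Another application of Cauchy–Schwarz yields
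$$\mathbb E|S(t)|\le C\sqrt{e_M/M}.\tag{22}$$

*Upper bound.* Let $k\ge2$ be the smallest even integer with $J_k^\eta\ge2\log M$, and put $j=J_k+1$. For large $M$, we have $J_k\le(2\log M)^{4/\eta}$. So $T_j$ and $L_k$ are bounded by powers of $\log M$, and
$$a_k\ge\exp\big(-C(\log M)^{4\beta/5}\big).$$

Let $G$ be the event that $|z(X)|\le a_k$ throughout $[-L_k,0]$. The drift of $z(X)$ has modulus at most $3$. Thus $G$ holds if $|z(X)|\le a_k/2$ on a grid of spacing $a_k/12$ and the martingale part, started at $-L_k$, stays within $a_k/8$ of zero. Chebyshev's and Doob's inequalities give
$$\mathbb P(G^c)\le CL_k\Big(\frac{e_M}{a_k^3}+\frac1{Ma_k^2}\Big)\longrightarrow0.$$

Cut the list of channel $0$ at the end of stage $k$, and let $D$ be the symbol there. Put $\Xi=(p_j*\mathcal N)(0)$. By (21), $\Xi$ is the value at time $0$ of
$$(p_jD)*\Big(y_0-\sum_{\text{after}}\frac FD*g\Big)-\sum_{\text{before}}(p_jF)*(g-g^0)-p_j*S.$$
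The symbol $D$ is $P_{j-1}$ times at most $k$ factors $1-q_{k'}$. So (9) and Lemma 1(iii) give $|p_jD|_0\le C^ke^{-j^\eta}\le1/M$. By (15), the first term is at most $2/M$ in absolute value.

On $G$, the inputs $g-g^0$ vanish on $[-L_k,0]$. By (17) and Lemma 1(i), the second term is then at most $6Ae^{-J_k^2}\le1/M$. The third term is controlled by (22). Since $e_MT_j\to0$, we conclude that
$$\sqrt{MT_j}\;\Xi\longrightarrow0\quad\text{in probability}.\tag{23}$$

*Lower bound.* Let $\psi_m$ be the convolution of $p_j$ with $t\mapsto e^{-\lambda_mt}$. Then
$$\Xi=\frac1M\sum_m\operatorname{Re}\int_{-\infty}^0\psi_m(-s)\,dz(N_m(s)).$$
Given the types, this is the terminal value of a martingale with jumps at most $2/M$. Agents jump one at a time, and all transition rates of agent $m$ are comparable to $|\lambda_m|$. For $n\ge3$, every state $l$ and every $\psi\in\mathbb C$,
$$\sum_{l'}\big(\operatorname{Re}[\psi(\zeta^{l'}-\zeta^l)]\big)^2\ge\frac n2|\psi|^2.$$
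So the predictable quadratic variation lies between $c\mathcal V$ and $C\mathcal V$, where
$$\mathcal V=\frac1{M^2}\sum_m|\lambda_m|\,\|\psi_m\|_{L^2}^2$$
depends only on the types.

By Lemma 1(i), $|p_j(\mathrm i\omega)|\ge1/2$ for $|\omega|\le1/(4T_j)$. Plancherel's theorem therefore gives $\|\psi_m\|_{L^2}^2\ge c/T_j$. With probability tending to one, at least $M/3$ agents have $|\lambda_m|\ge1$, and then $\mathcal V\ge c/(MT_j)$.

The Burkholder–Rosenthal inequality [3] bounds the fourth moment of a martingale by a constant times the sum of the second moment of its predictable variation and the fourth moment of its largest jump. For such types,
$$\mathbb E[\Xi^2\mid\text{types}]\ge c\mathcal V,\qquad\mathbb E[\Xi^4\mid\text{types}]\le C(\mathcal V^2+M^{-4})\le C\mathcal V^2.$$
By the Paley–Zygmund inequality, $\mathbb P(\Xi^2\ge c/(MT_j))$ stays bounded away from zero. This contradicts (23). ∎

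Since $|z(X)|\le\|X-x^*\|$, Lemmas 2, 4 and 5 prove Theorem 3.

## 5 Conclusion

Under A1–A3, superpolynomial stability of the annealed occupancy implies an $O(1/M)$ steady-state mean-square error when the average mixing exponent exceeds $n/(2n+2)$. For $n\ge3$, every smaller positive exponent admits a stretched-exponentially stable model with no polynomial error bound.

We have not settled the endpoint $b=b_n$ or sharpness for $n=2$. The threshold is proved sharp for the mixing profile $\mu$. For the stability profile $\varepsilon$ alone, with irreducible agents and $n\ge3$, Theorems 2 and 3 place the critical stretched-exponential exponent in $(0,b_n]$, and its exact value remains open.
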